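# Rate Limits for Event-Triggered Formation Control with Connectivity Preservation on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the threshold $\alpha\mathrm e^{-\beta t}$ may decay in the event-triggered edge-tension controller of Yi, Wei, Dimarogonas and Johansson. Every initial condition they allow must give convergence at rate $\beta$ with a positive minimum inter-event time. For $n$ single integrators on any connected undirected graph, we prove that $\beta$ can exceed the rate $\lambda$ of the same controller under continuous feedback. The relative gain is at least $\min\{\alpha,1\}/(100n^3\kappa)$, where $\kappa$ is the condition number of the linearized network. Conversely, no continuous nonincreasing threshold gives this controller a uniform rate above $(3-2/n)\lambda$, and a planar four-agent example shows that the order $1/\kappa$ cannot be improved. When $\lambda$ is a simple eigenvalue, we determine the limit on $\beta$ to first order in $\alpha$. For double integrators whose dominant pole is real, simple and faster than the velocity damping, the effect reverses: for small $\alpha$, even the continuous-feedback rate cannot be guaranteed.

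## 1. Introduction

Agents with a limited communication radius must keep their links while they move into formation. Ji and Egerstedt (2007) achieved this with edge-tension functions, which blow up before a link can break. Yi et al. (2016) gave an event-triggered version, in which each agent holds its input until its input error reaches $\alpha\mathrm e^{-\beta t}$. For single integrators they proved connectivity preservation, convergence at rate $\beta$, and a positive lower bound on the inter-event times. Their theorem covers every $\alpha>0$ and every $\beta$ below a constant $\beta_0$, which is at most half the continuous-feedback rate $\lambda$.

The continuous-feedback rate is the customary limit for thresholds of this kind. For linear consensus, Seyboth et al. (2013) take the threshold exponent below the algebraic connectivity. Garcia et al. (2015) remark, for their scheme, that a faster threshold drives the inter-event times to zero and that event triggering slows convergence. Sun et al. (2020) exclude Zeno behavior without a spectral restriction, but this is weaker than a minimum inter-event time; see Nowzari et al. (2019). Berneburg and Nowzari (2021) obtain designable inter-event times with a different, dynamic trigger. No argument that uses only the size of the input error can go past $\lambda$, since continuous feedback has zero error.

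It is also known that outdated feedback can accelerate a stable loop. For periodic sampling of an integrator this is the inequality $1-h<\mathrm e^{-h}$, and for designed delays see Moradian and Kia (2020). In an event-triggered network, however, the delays are not designed. They differ between agents, depend on the state, and are affected by every event of a neighbor.

In this paper we keep the controller and the initial conditions of Yi et al. (2016), and prove the following.

1. For single integrators, every connected graph and every $\alpha>0$, all their conclusions hold up to an explicit $\beta>\lambda$ (Theorem 3.2). The proof combines an energy identity for asynchronous events with the boundedness of the region enforced by the edge tensions. The corresponding global statement for linear consensus is false.
2. The uniform rate cannot exceed $(3-2/n)\lambda$, whatever continuous nonincreasing threshold the agents share (Theorem 3.4).
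3. If $\lambda$ is simple, the limit on $\beta$ is $\lambda+c^*\alpha+o(\alpha)$, with $c^*$ given by the continuous-feedback flow (Theorem 3.6). The dependence of Theorem 3.2 on the condition number also has the optimal order (Theorem 3.7).
4. For double integrators satisfying Assumption 4.1, the exponents that work for every $\alpha$ are exactly those strictly below the continuous-feedback rate (Theorem 4.2).

Section 2 sets up the problem. Sections 3 and 4 treat single and double integrators, Section 5 works out examples, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, and $\|v\|_1=\sum_i|v_i|$. An $n\times n$ matrix $M$ acts on $\mathbb R^{np}$ as $M\otimes I_p$. The matrix $K_n=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$ projects onto $\mathcal S=\{y\in\mathbb R^{np}:\sum_iy_i=0\}$. Differential relations hold almost everywhere.

## 2. Preliminaries

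### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, with a number $r_{ij}>0$ on each edge. Let $L_*$ be its Laplacian with edge weights $2/r_{ij}$. Denote the smallest positive and the largest eigenvalue of $L_*$ by $\lambda$ and $\Lambda$, and put $\kappa=\Lambda/\lambda$. Fix a unit eigenvector $v\in\mathbb R^n$ for $\lambda$. Comparison with a single edge gives $\Lambda\ge4/r_{ij}$. Inverses of $L_*$ are taken on $\mathcal S$.

### 2.2 Formation Control Problem

The agents have positions $x_i\in\mathbb R^p$ and communication radius $\Delta$. Throughout, the desired displacements have the form $d_{ij}=\tau_i-\tau_j$, and $r_{ij}=\Delta-\|d_{ij}\|>0$. Put $y=K_n(x-\tau)$ and $l_{ij}=\|y_i-y_j\|$. The initial conditions of Yi et al. (2016) form the convex set
$$\Omega=\{y\in\mathcal S:\ l_{ij}<r_{ij}\text{ on every edge}\}.$$
In $\Omega$ every link is shorter than $\Delta$. The tension energy, its gradient and its Hessian are
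$$\nu(y)=\sum_{\text{edges}}\frac{l_{ij}^2}{r_{ij}-l_{ij}},\qquad g=\nabla\nu,\qquad H=\nabla^2\nu .$$
Thus $g=L_\omega y$, where $L_\omega$ is the Laplacian with weights $\omega_{ij}=(2r_{ij}-l_{ij})/(r_{ij}-l_{ij})^2$.

For single integrators, agent $i$ applies $\dot x_i=u_i=-g_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$, with $t^i_1=0$. Its error is $e_i(t)=g_i(t)-g_i(t^i_k)$, and its next event occurs when $\|e_i\|$ reaches the threshold $\theta(t)$. Unless stated otherwise, $\theta(t)=\alpha\mathrm e^{-\beta t}$ with $\alpha,\beta>0$. We have $u=e-g$ and, between events,
$$\dot y=-g+K_ne,\qquad \dot e=\dot g=H(e-g).\tag{1}$$
*Continuous feedback* means $\dot y=-g$.

**Definition 2.1.** The pair $(\alpha,\beta)$ is *admissible* if every solution starting in $\Omega$ stays in $\Omega$, satisfies $\|y(t)\|=O(\mathrm e^{-\beta t})$, and has inter-event times bounded below by a positive constant.

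As in Yi et al. (2016), the constants may depend on the initial condition. They prove admissibility for $\beta<\beta_0$, where $\beta_0$ is the algebraic connectivity of $\mathcal G$ divided by $\max r_{ij}$. Hence $\beta_0\le\lambda/2$.

We call a solution *slow* if $\liminf_{t\to\infty}\mathrm e^{\lambda t}\|y(t)\|>0$. For $\beta>\lambda$, one slow solution rules out admissibility.

Multiplying all lengths and times by $\lambda$ leaves $g$, $\alpha$ and $\kappa$ unchanged. **In the lemmas and proofs of Sections 2 and 3 we therefore take $\lambda=1$ and $\Lambda=\kappa$, and write $\delta=\beta-1$.**

**Lemma 2.2.** For $y\in\Omega$ we have $H\ge L_*$, $L_\omega\ge L_*$, $\|g\|\ge\|y\|$ and $\|y\|\le n^2$. If also $\kappa\|y\|\le1/2$, then
$$\|H-L_*\|\le2\kappa^2\|y\|,\quad \|H\|\le2\kappa,\quad \|g-L_*y\|\le\kappa^2\|y\|^2,\quad \|g\|^2\le2\kappa\,y^\top g.\tag{2}$$

*Proof.* As a function of $y_i-y_j$, an edge term has radial Hessian eigenvalue $2r^2/(r-l)^3$ and tangential eigenvalue $\omega$. Both lie between $2/r$ and $(2/r)(1-l/r)^{-3}$. This gives the first three claims. Since $\sum_{i<j}\|y_i-y_j\|^2=n\|y\|^2$,
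$$\|y\|^2\le y^\top L_*y\le2\sum_{\text{edges}}l_{ij}\le\sqrt2\,n^{3/2}\|y\|\le n^2\|y\|.$$
Next, $l_{ij}/r_{ij}\le\sqrt2\kappa\|y\|/4$, and convexity gives $(1-\sqrt2s/4)^{-3}\le1+2s$ on $[0,1/2]$. Hence $H\le(1+2\kappa\|y\|)L_*$. Now (2) follows from $g(y)=\big(\int_0^1H(sy)\,ds\big)y$. ∎

**Lemma 2.3.** Let $\theta$ be continuous, positive and nonincreasing. Every solution starting in $\Omega$ stays there, has no Zeno behavior, and satisfies
$$\tfrac{d}{dt}\|y\|\le-\|y\|+\sqrt n\,\theta.\tag{3}$$
If $\theta=\alpha\mathrm e^{-\beta t}$, its inter-event times have a positive lower bound if and only if $\|y\|=O(\theta)$.

*Proof.* We have $\dot\nu=g^\top(e-g)\le n\theta^2/4$, and the sublevel sets of $\nu$ in $\Omega$ are compact. On bounded time intervals $\dot e$ is therefore bounded while $\theta$ is bounded below, so events do not accumulate. Inequality (3) follows from $y^\top g\ge\|y\|^2$.

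For exponential $\theta$, the solution stays in one compact set and tends to $0$. If $\|y\|=O(\theta)$, then $\|\dot e\|\le C\theta$. Each inter-event time $h$ then satisfies $\mathrm e^{-\beta h}\le Ch$, which bounds it below.

Conversely, suppose all inter-event times are at least $\xi>0$. Each event of agent $i$ changes $u_i$ by a vector of norm $\theta$, and $u_i\to0$. Thus $\|u_i(t)\|\le\theta(t)/(1-\mathrm e^{-\beta\xi})$, and $\|y\|\le\|e-u\|=O(\theta)$. ∎

The next two lemmas produce slow solutions. Write $a=\sum_iv_iy_i\in\mathbb R^p$.

**Lemma 2.4.** Suppose $\|e_i(t)\|\le\theta_0\mathrm e^{-(1+\delta)(t-t_0)}$ for all $i$ and $t\ge t_0$, where $\delta>0$. Put $M=\|y(t_0)\|+\sqrt n\,\theta_0/\delta$. If $\kappa M\le1/2$, then for $t\ge t_0$,
$$\mathrm e^{t-t_0}\|a(t)\|\ge\|a(t_0)\|-\|v\|_1\theta_0/\delta-\kappa^2M^2.\tag{4}$$

*Proof.* As in (3), $\|y(t)\|\le M\mathrm e^{-(t-t_0)}$. By (1) and (2), $\|\dot a+a\|\le\|v\|_1\max_i\|e_i\|+\kappa^2\|y\|^2$. Multiply by $\mathrm e^{t-t_0}$ and integrate. ∎

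With $\theta_0=0$, this shows that the worst-case rate of continuous feedback is exactly $\lambda$.

**Lemma 2.5.** Let $s\in\mathcal S$ with $\max_i\|s_i\|\le1$, and let $y(0)=-\eta L_*^{-2}s$ with $\eta>0$. Until the first event after time $0$, and while $\eta(1+t)$ is sufficiently small,
$$y(t)=\eta tL_*^{-1}s+O(\eta),\qquad e(t)=\eta t\big[s+O(\eta(1+t))\big],$$
uniformly in $s$.

*Proof.* The input is the constant $u=\eta L_*^{-1}s+O(\eta^2)\in\mathcal S$. Use $y(t)=y(0)+tu$, $e(t)=\int_0^tHu$ and (2). ∎

## 3. Rate Limits with Connectivity Preservation: Single Integrators

The following identity accounts for all events, in whatever order they occur.

**Lemma 3.1.** Between events,
$$\tfrac d{dt}\big(\|g\|^2+\|e\|^2\big)=-2g^\top Hg+2e^\top He.\tag{5}$$
If $\sigma(t)\in\mathbb R^{np}$ is continuous and $\|\sigma_i\|\le1$ for all $i$, then
$$Z=\theta^{-2}\big(\|g\|^2+\|e\|^2+\theta\sigma^\top e\big)\tag{6}$$
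does not increase at events.

*Proof.* By (1), the derivative in (5) is $2(g+e)^\top H(e-g)$. An event of agent $i$ resets $e_i$ from a vector $e_i^-$ of norm $\theta$ to zero. So $Z$ changes by $-1-\sigma_i^\top e_i^-/\theta\le0$. ∎

Below we write $\varrho=\|g\|/\theta$. By Lemmas 2.2 and 2.3, a pair is admissible exactly when $\varrho$ is bounded along each solution.

**Theorem 3.2.** For every connected graph, every formation as in Section 2.2 and every $\alpha>0$, the pair $(\alpha,\beta)$ is admissible whenever
$$0<\beta\le\lambda\Big(1+\frac{\min\{\alpha,1\}}{100\,n^3\kappa}\Big).$$
Moreover, $\|y(t)\|\le C\mathrm e^{-\beta t}$ with $C$ independent of $y(0)\in\Omega$.

*Proof.* For $\beta<1$ use Lemma 2.3. Let $\delta\ge0$, and put $\alpha_1=\min\{\alpha,1\}$ and $R=20n^3\kappa/\alpha_1$, so that $\delta R\le1/5$. Move the time origin to the instant at which $\theta=\alpha_1$. We establish two claims:

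- (i) $\varrho(t_1)\le0.65R$ at some time $t_1$ bounded independently of the solution;
- (ii) $\varrho(t)\le1.1R$ for all $t\ge t_1$.

Since $\|y\|\le\|g\|$ and $\Omega$ is bounded, they imply the theorem.

**(i)** By (3) and Lemma 2.2,
$$\|y(t)\|\le n^2(1+t)\mathrm e^{-t}\le2n^2\mathrm e^{-t/2}.\tag{7}$$
Hence (2) applies for all $t\ge T:=2\ln(4n^2\kappa)$. Since $n\sqrt\kappa\ge2$, we have $T+2\le4n\sqrt\kappa$. Thus $\|y\|\le4n^3\sqrt\kappa\,\mathrm e^{-T}$ on $[T,T+1]$.

Integrating $\frac d{dt}\frac12\|y\|^2=-y^\top g+y^\top e$ over this interval gives a time $t_1\in[T,T+1]$ at which
$$y^\top g\le\big(8n^6\kappa+4n^{7/2}\sqrt\kappa\big)\mathrm e^{-2T}\le9n^6\kappa\,\mathrm e^{-2T}.$$
By (2), $\|g(t_1)\|\le\sqrt{18}\,n^3\kappa\,\mathrm e^{-T}$. Also $\delta(T+1)\le0.01$, so $\theta(t_1)\ge\alpha_1\mathrm e^{-T}/3$. This proves (i).

**(ii)** Take $\sigma=g/\max\{\|g\|,\theta\}$ in (6). Then $|Z-\varrho^2|\le2n$, so $Z(t_1)<R^2$. When $t\ge t_1$ and $\varrho>\sqrt n$, we have $\sigma=g/\|g\|$ and $\|\dot\sigma\|\le\|\dot g\|/\|g\|\le4\kappa$. Between events, (5) gives
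$$\theta^2\dot Z=2\beta\theta^2Z-2g^\top Hg-\theta\sigma^\top Hg+2e^\top He+\theta\sigma^\top He+\theta(\dot\sigma-\beta\sigma)^\top e .$$
Using $g^\top Hg\ge\|g\|^2$, $\|H\|\le2\kappa$, $\|e\|\le\sqrt n\,\theta$ and $\beta\le2$, we obtain
$$\dot Z\le2\delta\varrho^2-\varrho+20\kappa n.\tag{8}$$
If $|Z-R^2|\le1$, then $0.9R\le\varrho\le1.1R$, and so $2\delta\varrho\le0.44$. Since $20\kappa n\le R/4$, the right side of (8) is then negative. As $Z$ has no upward jumps, it never exceeds $R^2$. This proves (ii). ∎

**Remark 3.3.** The bounded region $\Omega$ is essential. For the linear law $g=L_*y$ on all of $\mathcal S$, inequality (4) holds without its last term and without the restriction on $M$. Then, for every $\beta>\lambda$, each solution with $\|a(0)\|$ large enough is slow. The tensions that preserve connectivity also keep the state out of that region.

We now bound the possible gain.

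**Theorem 3.4.** For every connected graph and formation as in Section 2.2, the following hold.

(a) Suppose $\beta\ge(1+32\sqrt n\,\kappa^2\alpha)\lambda$ or $\beta>(3-2/n)\lambda$. Then all solutions from some nonempty open subset of $\Omega$ are slow, and their inter-event times have infimum zero.

(b) Let $\theta$ be any continuous, positive, nonincreasing threshold, and let $\beta'>(3-2/n)\lambda$. No bound $\|y(t)\|\le C\mathrm e^{-\beta't}$ holds uniformly over a neighborhood of $y(0)=0$.

*Proof.* We treat the two conditions in (a), and then (b). The claim about inter-event times follows from Lemma 2.3.

**(i)** Let $\delta\ge32\sqrt n\,\kappa^2\alpha$, and take $y(0)=v\otimes a_0$ with $\|a_0\|=1/(8\kappa^2)$. In Lemma 2.4 with $t_0=0$ we have $M\le\frac54\|a_0\|$, and the right side of (4) exceeds $\|a_0\|/2$. The same holds for nearby initial conditions.

**(ii)** Let $\delta>2-2/n$. We use only that there are arbitrarily large $t_0$ with
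$$\theta(t)\le\theta(t_0)\mathrm e^{-(1+\delta)(t-t_0)}\quad\text{for all }t\ge t_0.\tag{9}$$
The vector $K_n\operatorname{sign}(v)$ has entries of modulus at most $2-2/n$, and its inner product with $v$ is $\|v\|_1$. Scaling it shows that the open set of $s\in\mathcal S$ with
$$\max_i\|s_i\|<1,\qquad \Big\|\sum_iv_is_i\Big\|>\|v\|_1/\delta$$
is nonempty.

Let $s$ range over a small closed ball in this set, and apply Lemma 2.5 with $\eta=\theta(t_0)/t_0$. For large $t_0$ there is no event in $(0,t_0]$, and
$$a(t_0)=\theta(t_0)\Big(\sum_iv_is_i+o(1)\Big),\qquad M=O(\theta(t_0)).$$
Since $\theta(t_0)\to0$, the right side of (4) is positive. These solutions are slow, and they start arbitrarily close to $0$.

**(iii)** Suppose the bound in (b) holds. Fix a nonzero $s\in\mathcal S$ with $\max_i\|s_i\|\le1/2$ and a small constant $c>0$. For large $t$, apply Lemma 2.5 with $\eta=\min\{\theta(t),c\}/t$. There is no event in $(0,t]$, and $\|y(t)\|\ge c'\min\{\theta(t),c\}$ for a constant $c'>0$. Hence $\theta(t)=O(\mathrm e^{-\beta't})$.

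Choose $\delta$ with $2-2/n<\delta<\beta'-1$. The function $\mathrm e^{(1+\delta)t}\theta(t)$ tends to zero, so it has a maximizer $t_0$ on every half-line $[T',\infty)$. These times satisfy (9). Step (ii) now gives slow solutions near $0$, a contradiction. ∎

Theorems 3.2 and 3.4(a) give the sharp form of the single-integrator theorem of Yi et al. (2016).

**Corollary 3.5.** The pair $(\alpha,\beta)$ is admissible for every $\alpha>0$ if and only if $\beta\le\lambda$.

For small $\alpha$ the two theorems show that the gain has order $\alpha$. We can also identify its coefficient. Let $\bar y$ be the continuous-feedback solution from $y_0$, and put
$$A(y_0)=\lim_{t\to\infty}\mathrm e^{\lambda t}\Big\|\sum_iv_i\bar y_i(t)\Big\|,\qquad A^*=\sup_{y_0\in\Omega}A(y_0).$$
In normalized units $\|\bar y\|\le n^2\mathrm e^{-t}$. So (2) shows that $\mathrm e^t\sum_iv_i\bar y_i$ has derivative $O(\mathrm e^{-t})$ for $t\ge T$. The limit therefore exists uniformly on $\Omega$, and $A^*<\infty$. Lemma 2.4 gives $A^*>0$.

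**Theorem 3.6.** Suppose $\lambda$ is a simple eigenvalue of the $n\times n$ matrix $L_*$, and let
$$0<c_-<c^*:=\frac{\|v\|_1}{2A^*}<c_+ .$$
For all sufficiently small $\alpha$, the pair $(\alpha,\beta)$ is admissible for every $\beta\le\lambda+c_-\alpha$ and for no $\beta\ge\lambda+c_+\alpha$.

*Proof.* Fix $\chi\in(0,1/4)$ such that all eigenvalues of $L_*$ other than $0$ and $1$ exceed $1+2\chi$. For small $\alpha$, Theorems 3.2 and 3.4(a) settle $\delta<0$ and $\delta>\chi$. Let $0\le\delta\le\chi$ and $T_\alpha=\chi^{-1}\ln(1/\alpha)$. All estimates below are uniform in $y_0$, $\delta$ and small $\alpha$. We find (i) the value of $\varrho$ at $T_\alpha$, (ii) its later drift, and (iii) the sign of that drift.

**(i)** Put $y^\perp=y-v\otimes a$. For $t\ge T$ we have $\dot y^\perp=-L_*y^\perp+O(\|y\|^2+\theta)$. With (7), this gives
$$\|y^\perp\|+\|y\|^{3/2}=O\big(\mathrm e^{-(1+2\chi)t}+\theta\big).$$
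For $t\ge T_\alpha$ the right side is $O(\theta)$. By (1) and (2), for such $t$,
$$g=v\otimes a+O(\theta),\quad \dot a=-a+O(\theta),\quad \dot e=-v\otimes a+O(\theta),\quad g^\top Hg=\|g\|^2+O(\theta^2).\tag{10}$$
The last estimate uses $(L_*-I)v=0$ and $\|y\|^3=O(\theta^2)$.

Since $H\ge L_*$ on the convex set $\Omega$, the difference $y-\bar y$ also satisfies (3). Thus $\mathrm e^t\|y-\bar y\|\le\sqrt n\,\alpha t$. As $\alpha T_\alpha\to0$,
$$\alpha\varrho(T_\alpha)=\mathrm e^{\delta T_\alpha}\big(A(y_0)+o(1)\big).\tag{11}$$

**(ii)** Let $Z_+$ be (6) with $\sigma_i=\operatorname{sign}(v_i)\,a/\max\{\|a\|,\theta\}$, and let
$$Z_-=\theta^{-2}\Big(\|g\|^2+\|e\|^2-\theta\sum_i\|e_i\|\Big).$$
Both equal $\varrho^2+O(1)$. The function $Z_+$ has no upward jumps, and $Z_-$ is continuous at events.

When $\varrho$ exceeds a fixed constant, (10) gives $\dot\sigma=O(1)$ and
$$\sigma^\top\dot e=-\|v\|_1\|a\|+O(\theta),\qquad \tfrac d{dt}\sum_i\|e_i\|\le\|v\|_1\|a\|+O(\theta).$$
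Substituting these and (5), we get, between events after $T_\alpha$,
$$\dot Z_+\le2\delta\varrho^2-\|v\|_1\varrho+C,\qquad \dot Z_-\ge2\delta\varrho^2-\|v\|_1\varrho-C.\tag{12}$$

**(iii)** Let $\delta\le c_-\alpha$. Choose $A'>A^*$ with $2c_-A'<\|v\|_1$. For small $\alpha$, (11) gives $Z_+(T_\alpha)<(A'/\alpha)^2$, and (12) gives $\dot Z_+<0$ near that level. So $\varrho$ is bounded on every solution.

Let $\delta\ge c_+\alpha$. Choose $A'<A^*$ with $2c_+A'>\|v\|_1$, and then $y_0$ with $A(y_0)>A'$. For small $\alpha$, (11) gives $Z_-(T_\alpha)>(A'/\alpha)^2$, and (12) gives $\dot Z_-\ge1$ above that level. So $\varrho\to\infty$. ∎

For four agents and $\alpha\ge1$, Theorem 3.2 allows $\beta=\lambda(1+1/(6400\kappa))$. The next theorem shows that the order $1/\kappa$ is optimal, however large $\alpha$ is. In the construction, a fast mode oscillates and keeps the holding intervals short. A similar oscillation is known for normalized gradient descent with constant step; see Arora et al. (2022).

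**Theorem 3.7.** Let $p=2$, let $\mathcal G$ be the cycle $1,2,3,4$, and let the formation be a rectangle with $r_{12}=r_{34}=r$ and $r_{23}=r_{41}=\varepsilon r$. There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, no pair $(\alpha,\beta)$ with $\beta\ge\lambda(1+5/\kappa)$ is admissible. Here $\lambda=4/r$ and $\kappa=1+1/\varepsilon$.

*Proof.* In normalized units $r=4$, and the eigenvalues of $L_*$ are $0,1,1/\varepsilon,1+1/\varepsilon$. For $\varepsilon\le1/4$ we have $\delta\ge4\varepsilon$. We (i) reduce the problem to a recursion, and then treat (ii) $\beta>1.4$ and (iii) $\beta\le1.4$.

**(i)** Let $\varsigma=(1,-1,-1,1)$, $\varsigma'=(1,1,-1,-1)$ and $v=\varsigma/2$. Consider configurations $y_i=(\varsigma_iy^{(1)},\varsigma'_iy^{(2)})$. For these, $g_i=(\varsigma_iX,\varsigma'_iY)$. All four errors have equal norms, so the agents trigger together and the form is preserved. Between the events $t_k$ and $t_{k+1}$,
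$$\dot X=-(1+|X|)^{3/2}X_k,\qquad \dot Y=-\varepsilon^{-1}(1+|Y|)^{3/2}Y_k .$$
Replacing the two nonlinear factors by $1$ gives, with $h_k=t_{k+1}-t_k$ and $\theta_{k+1}=\theta_k\mathrm e^{-\beta h_k}$,
$$X_{k+1}=(1-h_k)X_k,\quad Y_{k+1}=(1-h_k/\varepsilon)Y_k,\quad h_k^2\big(X_k^2+Y_k^2/\varepsilon^2\big)=\theta_{k+1}^2.\tag{13}$$

Put $\xi_k=X_k/\theta_k$. It suffices to find $\varphi$ such that (13), started from $(X_0,Y_0)=\theta_0(\cos\varphi,\sin\varphi)$, reaches $\xi_k>1/\delta$ in finitely many steps.

To see this, fix $\varepsilon,\alpha,\beta$. Apply Lemma 2.5 with $s_i=(\varsigma_i\cos\varphi,\varsigma_i'\sin\varphi)$, and let $\eta\to0$. The first event after $0$ occurs at a time $t_0<\eta^{-1/2}$ with $\theta(t_0)=\eta t_0(1+o(1))$. Hence $t_0\to\infty$ and $(X_0,Y_0)/\theta_0\to(\cos\varphi,\sin\varphi)$.

Over any fixed number of further events, the nonlinear factors tend to $1$. The last equation of (13) determines $h_k$ by a transversal crossing, so the true values of $(X_k,Y_k)/\theta_k$ converge to those of (13). At the chosen event we have $\|a\|=2X_k(1+o(1))$, $\|v\|_1=2$ and $M=O(\theta_k)$. By (4), the solution is slow for small $\eta$.

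Below we use $\psi_b(\zeta)=\zeta\mathrm e^{-b/\zeta}$ for $b,\zeta>0$. It satisfies $0<\psi_b'<1$ and $1-\psi_b'(\zeta)\le b^2/(2\zeta^2)$.

**(ii)** For $\beta>1.4$ take $\varphi=0$. Then $\xi_0=1$ and $\xi_{k+1}=\psi_\beta^{-1}(\xi_k)-1$. The increment $\psi_\beta^{-1}(\xi)-1-\xi$ increases with $\xi$, and it is positive at $\xi=1$ because $\psi_\beta(2)<1$. Thus $\xi_k\to\infty$.

**(iii)** For $\beta\le1.4$ take $\varphi=\pi/6$. Put $\zeta_k=\varepsilon/h_k$ and $\psi=\psi_{\beta\varepsilon}$. By (13), $\theta_k^2\psi(\zeta_k)^2=\varepsilon^2X_k^2+Y_k^2$, and therefore
$$\psi(\zeta_{k+1})^2=Q_k(\zeta_k),\qquad Q_k(\zeta)=m_k(\zeta-\varepsilon)^2+(1-m_k)(1-\zeta)^2,\qquad m_k=\frac{\varepsilon^2\xi_k^2}{\psi(\zeta_k)^2}.$$
Let $\zeta^\circ>1/2$ solve $\psi(\zeta)=1-\zeta$, and put $\zeta_\pm=\zeta^\circ\pm0.01$ and $J=[\zeta_-,\zeta_+]$. As $\varepsilon\to0$, both $\zeta^\circ$ and $\zeta_0$ tend to $1/2$, uniformly in $\beta\le1.4$. For small $\varepsilon$ we thus have $\zeta_0\in J\subset[0.49,0.52]$ and $\psi(J)\subset[0.48,0.52]$.

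Suppose $\zeta_k\in J$ and $\sqrt3/2\le\xi_k\le1/\delta$. Then $2.7\varepsilon^2\le m_k\le0.28$, so $Q_k$ is decreasing on $J$. Since $1-\psi'\le4.1\varepsilon^2$ on $J$,
$$\big|\psi(\zeta_\pm)^2-(1-\zeta_\mp)^2\big|\le0.043\,\varepsilon^2 .$$
On the other hand,
$$Q_k(\zeta_\mp)-(1-\zeta_\mp)^2=-m_k(1-\varepsilon)(1+\varepsilon-2\zeta_\mp)=\mp m_k\big(0.02+o(1)\big),$$
which has modulus at least $0.05\,\varepsilon^2$. Hence $Q_k(\zeta_-)\le\psi(\zeta_+)^2$ and $Q_k(\zeta_+)\ge\psi(\zeta_-)^2$. This gives $\zeta_{k+1}\in J$.

Also $\varepsilon\le h_k\le3\varepsilon$, so
$$\xi_{k+1}=\xi_k(1-h_k)\mathrm e^{\beta h_k}\ge\xi_k\mathrm e^{h_k(\delta-h_k)}\ge\xi_k\mathrm e^{\varepsilon^2}.$$
By induction, $\xi_k$ eventually exceeds $1/\delta$. ∎

## 4. Rate Limits with Connectivity Preservation: Double Integrators

We return to the original units. For $\dot x_i=q_i$ and gains $k_1,k_2,k_3>0$, the controller of Yi et al. (2016) is
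$$\dot q_i=-F_i(t^i_k)-k_3q_i,\qquad F=L_\omega(k_1y+k_2q).$$
Agent $i$ triggers when the norm of $E_i=F_i(t)-F_i(t^i_k)$ reaches $\theta=\alpha\mathrm e^{-\beta t}$. Admissibility is defined as before, with arbitrary $q(0)$ and with the rate required of $z=(y,\dot y)$.

The poles of the linearized relative dynamics are the roots of
$$P_\mu(s)=s^2+(k_3+k_2\mu)s+k_1\mu,$$
where $\mu$ ranges over the positive eigenvalues of $L_*$.

**Assumption 4.1.** For one simple eigenvalue $\mu$, the polynomial $P_\mu$ has real roots $-\gamma>-\gamma'$ with $\gamma>k_3$. All roots for the other positive eigenvalues have real part less than $-\gamma$.

The continuous-feedback rate is then $\gamma$.

**Theorem 4.2.** Under Assumption 4.1, the pair $(\alpha,\beta)$ is admissible for every $\alpha>0$ if and only if $\beta<\gamma$. Each $\beta\ge\gamma$ fails for all sufficiently small $\alpha$, both in rate and in inter-event times. For $\beta=\gamma$ and such $\alpha$, some solution satisfies $\|z(t)\|\ge ct\,\mathrm e^{-\gamma t}$ with $c>0$.

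*Proof.* We prove (i) the analogue of Lemma 2.3, and then treat (ii) $\beta\ne\gamma$ and (iii) $\beta=\gamma$.

**(i)** The energy $k_1\nu+\|q\|^2/2$ has derivative at most $-k_3\|q\|^2/2+n\theta^2/(2k_3)$. So $(y,q)$ stays in a compact subset of $\Omega\times\mathbb R^{np}$, events do not accumulate, and $q\to0$ by Barbalat's lemma. Since $q(t+1)-q(t)=-k_1g(t)+o(1)$, also $z\to0$.

If $z=O(\theta)$, then $\dot E=O(\theta)$, and the inter-event times are bounded below. Conversely, such a bound gives $F-E=O(\theta)$, as in Lemma 2.3. Hence $k_1y+k_2\dot y=O(\theta)$. Integrating $\frac d{dt}(\dot y+k_3y)=-K_n(F-E)$ to infinity gives $\dot y+k_3y=O(\theta)$. Since $\mu(k_1-k_2k_3)=P_\mu(-k_3)\ne0$, it follows that $z=O(\theta)$.

**(ii)** Near $0$ we have $\dot z=\mathcal Az+O(\theta+\|z\|^2)$, where $\|\mathrm e^{\mathcal At}\|\le C\mathrm e^{-\gamma t}$. For $\beta<\gamma$, Gronwall's inequality and $z\to0$ give $z=O(\theta)$.

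Now let $v$ denote a unit eigenvector for $\mu$, and put
$$b=\frac{\gamma(k_3-\gamma)}{\gamma'-\gamma}<0,\qquad w=b\sum_iv_i(\dot y_i+\gamma'y_i).$$
Then
$$\dot w=-\gamma w+b\sum_iv_iE_i+O(\|z\|^2).\tag{14}$$
Let $z^\perp$ be the spectral component of $z$ belonging to the poles other than $-\gamma$, and take $z^\perp(0)=0$.

If $\beta>\gamma$, take $\|w(0)\|=\eta$ small and $\alpha\le\eta^2$. Variation of constants gives $\|z\|\le C\eta\mathrm e^{-\gamma t}$. Then (14) gives $\mathrm e^{\gamma t}\|w\|\ge\eta-C'\eta^2>0$, so $z\neq O(\theta)$.

**(iii)** Let $\beta=\gamma$, $z^\perp(0)=0$ and $\|w(0)\|=R\alpha$. The constants below do not depend on $R$ or $\alpha$. As long as $\|z\|^{3/2}\le\theta$, variation of constants gives $\|z\|\le C(R+t)\theta$ and $z^\perp=O(\theta)$. For fixed $R$ and small $\alpha$, the first bound implies $\|z\|^{3/2}<\theta$. So all three estimates hold for all $t$.

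Since $\mu(k_1-k_2\gamma)=\gamma(k_3-\gamma)$, the linear part of $F$ is $v\otimes w$ plus a linear function of $z^\perp$. The remainder has local Lipschitz constant $O(\|z\|)$. Hence $\dot E=-\gamma\,v\otimes w+O(\theta)$ between events.

While $\|w\|\ge\theta$, put $\sigma_i=\operatorname{sign}(v_i)w/\|w\|$ and
$$Z=\theta^{-2}\Big[\|w\|^2+\frac b\gamma\big(\|E\|^2+\theta\sigma^\top E\big)\Big]=\frac{\|w\|^2}{\theta^2}+O(1).$$
Because $b<0$, the calculation in Lemma 3.1 shows that $Z$ has no downward jumps. Between events the terms in $(v\otimes w)^\top E$ cancel. Using (14) and $\|z\|^3\le\theta^2$, we get
$$\dot Z=|b|\,\|v\|_1\|w\|/\theta+O(1).$$
Now $Z(0)=R^2$. For $R$ large, $\dot Z\ge\frac12|b|\,\|v\|_1\sqrt Z$ throughout. Thus $\sqrt Z$, and with it $\|w\|/\theta$, grows at least linearly. ∎

## 5. Examples

**Two agents.** Let $r=r_{12}$ and $l=l_{12}$, so that $\lambda=4/r$. Under continuous feedback $\dot l=-2l(2r-l)/(r-l)^2$, and differentiation shows that
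$$\frac{l}{2r-l}\,\mathrm e^{-2l/r}\,\mathrm e^{\lambda t}$$
is constant. Letting $l(0)\uparrow r$ gives $A^*=\sqrt2\,r\mathrm e^{-2}$. Since $\|v\|_1=\sqrt2$, Theorem 3.6 places the limit at
$$\beta=\lambda\big(1+\tfrac18\mathrm e^2\alpha+o(\alpha)\big).$$

**The right triangle of Yi et al. (2016).** Here $r_{12}=r_{13}=2$ and $r_{23}=4-2\sqrt2$. The positive eigenvalues of $L_*$ are $3$ and $3+\sqrt2$. For single integrators their theorem permits $\beta<1.5$. Theorem 3.2 permits, for every $\alpha$, a range extending beyond $3$. Theorem 3.4 excludes every $\beta>7$.

For double integrators they use $k_1=1.1547$, $k_2=1.4502$ and $k_3=0.6053$. The poles are approximately $-0.824$, $-0.842$, $-4.114$ and $-6.182$. So Assumption 4.1 holds with $\gamma\approx0.824$.

For these gains, the November 2016 version of their paper allows every $\alpha$ and every $\beta<1.1096$. Its proof asserts the rate $\mathrm e^{-\beta t}$ and a positive minimum inter-event time. By Theorem 4.2, both assertions fail for $\gamma\le\beta<1.1096$ and small $\alpha$. The decay estimate there uses the smallest eigenvalue of the Lyapunov matrix where the reciprocal of the largest is needed. Exponential convergence and the absence of Zeno behavior, which are what their theorem states, are not contradicted.

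## 6. Conclusions

For single integrators on any connected undirected graph, a suitable threshold makes the event-triggered edge-tension controller strictly faster than continuous feedback in the worst case over $\Omega$. It still preserves all links and keeps a positive minimum inter-event time. The relative gain has order $\min\{\alpha,1\}$ for a fixed formation, can be as small as order $1/\kappa$, and never triples the rate. For double integrators under Assumption 4.1, the same energy balance has the opposite sign.

We have not determined the exact limit on $\beta$ for large $\alpha$, or whether the admissible exponents always form an interval. The factor $100n^3$ and the constant $3-2/n$ are not claimed to be optimal.
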